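\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The complexity of relaxed one-sided Lipschitz algebraic inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimension-independent cost of solving an algebraic inclusion with an
$L$-Lipschitz right-hand side and relaxed one-sided Lipschitz constant $l<0$
is determined up to a factor of four. Reducing the defect by a factor
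$\epsilon$ takes of the order of $(L/l)^2\ln(1/\epsilon)$ evaluations for large
$L/|l|$. The lower bound holds for all randomized methods, even if every
evaluation returns the entire image set. The upper bound is attained by a damped
projection iteration, which is shown to converge for every ratio $L/|l|$.
Hence the acceleration known for single-valued equations is impossible for
inclusions.
\end{abstract}

\section{Introduction and notation}

Donchev's relaxed one-sided Lipschitz (ROSL) condition \cite{Donchev} expresses
dissipativity for mappings whose images may all be large sets. Implicit Euler
steps for stiff differential inclusions \cite{BR10} and discretizations of
elliptic differential inclusions \cite{RW} lead to problems
\begin{equation}\label{basic}
\bar y\in F(x),
\end{equation}
in which $F$ is ROSL with a constant $l<0$. This paper asks how many evaluations
of $F$ are needed to solve \eqref{basic} when $F$ is also $L$-Lipschitz.
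The ratio $K:=L/|l|$ will be called the condition number.

Beyn and Rieger \cite{BR} derived an iterative solver from a localization
theorem for the solutions of \eqref{basic}. It converges for $K<2$, and for
$K<4$ on the real line. They also analyzed a variant with a different step size
for $K\le\sqrt2$. Rieger and Weth \cite[Proposition 16]{RW} carried the first
method over to Hilbert spaces, again for $K<2$. These results leave out the
stiff problems, for which $K$ is large.

For single-valued $F$, the picture is well known. Zarantonello's damped iteration
\cite{Zarantonello} contracts with the factor $(1-K^{-2})^{1/2}$. Methods of
extragradient type \cite{NS,Tseng} accelerate this to $1-c/K$ with an absolute
constant $c>0$, and this order is optimal (see e.g.\ \cite{ZHZ}). One may hope
for the same rate for inclusions, all the more since any one of the many
solutions is acceptable. To my knowledge, no lower bound beyond the
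single-valued one has been available. The recent hardness result \cite{VX} for
set-valued contractions concerns a different model, in which the mapping and
the metric are given by circuits.

The main result, Theorem \ref{lower}, shows that no method achieves such an
acceleration. Proposition \ref{upper} shows that the second iteration of Beyn
and Rieger needs no restriction on $K$. Together, they enclose the best defect
reduction $E_n(l,L)$ that can be guaranteed with $n$ evaluations:
\begin{equation}\label{enclosure}
\Big(\frac{L^2-l^2}{L^2+l^2}\Big)^{n}\ \le\ E_n(l,L)\ \le\
\Big(\frac{L^2-l^2}{L^2}\Big)^{n/2}
\qquad(0<-l<L,\ n\ge1).
\end{equation}
In particular, whatever any method guarantees after $n$ evaluations, that
iteration guarantees after $4n$ steps. Corollaries \ref{count} and \ref{euler}
state the resulting evaluation counts for \eqref{basic} and for the implicit
Euler scheme.

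The general strategy of the lower bound comes from optimization. Hard instances
that disclose one link of a chain per evaluation go back to Nemirovski and Yudin
\cite{NY}. Concealing random links behind small offsets is an idea from
\cite{Nem94}, and large query points are neutralized in a related way in
\cite{CDHS}. The new ingredients are a chain of constraints with the ROSL
property and a compactification that keeps it hard.

\bigskip

The Euclidean norm and inner product of $\R^d$ are written $|\cdot|$ and
$\langle\cdot,\cdot\rangle$. Inequalities between vectors are meant
coordinatewise, and $s_+:=\max\{s,0\}$. The nonempty convex compact subsets of
$\R^d$ form the space $\CC(\R^d)$. A mapping $F:\R^d\to\CC(\R^d)$ is
$L$-Lipschitz if it is so for the Hausdorff distance. It is $l$-ROSL if
\[\forall\,x,x'\in\R^d\ \ \forall\,y\in F(x)\ \ \exists\,y'\in F(x'):\quad
\langle y'-y,x'-x\rangle\le l|x'-x|^2.\]
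The solution set of \eqref{basic} is $S_F(\bar y)$, and $\dist(\bar y,F(x))$ is
the defect at $x$. It is attained at the point $\Proj(\bar y,F(x))$. In terms of
the lower support function
\[g(x,p):=\min_{y\in F(x)}\langle y,p\rangle,\]
the $l$-ROSL and the $L$-Lipschitz property are equivalent to
\begin{align}
g(x+sp,p)&\le g(x,p)+ls,\label{g:rosl}\\
|g(x',p)-g(x,p)|&\le L|x'-x|,\label{g:lip}
\end{align}
respectively, for all $x,x'\in\R^d$, $s\ge0$ and $|p|=1$. The first equivalence
restates the definition, and the second is the support function formula for the
Hausdorff distance.

A \emph{method with $n$ rounds of $k$ evaluations} is given $d,l,L,\bar y$ and
an initial guess $x_0$. In each round, it names at most $k$ points $x\in\R^d$
and receives the complete sets $F(x)$. After the last round, it returns a point
$z\in\R^d$. Its choices are arbitrary functions of the previous answers and of a
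random seed, subject only to $z$ being a random variable for each $F$. No
other computation is counted. Thus projections, support functions and
Steiner points of the evaluated sets are free. Finally,
\[E_n(l,L):=\inf\ \sup\
\frac{\mathbb E\,\dist(\bar y,F(z))}{\dist(\bar y,F(x_0))},\]
where the infimum is over all methods with $n$ rounds of one evaluation, and the
supremum is over all $d$, all $l$-ROSL and $L$-Lipschitz mappings
$F:\R^d\to\CC(\R^d)$, and all $x_0,\bar y$ with $\bar y\notin F(x_0)$.

\section{A lower bound for ROSL algebraic inclusions}

The first inequality in \eqref{enclosure} is contained in the following
statement. It also covers parallel evaluations and the distance to the solution
set.

\begin{theorem}\label{lower}
Let $0<-l<L$, $\theta\in(0,1)$ and integers $n,k\ge1$ be given, and set
\[\rho_*:=\frac{L^2-l^2}{L^2+l^2}.\]
There is a dimension $d$ with the following property. For every method with $n$
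rounds of $k$ evaluations, there exists an $l$-ROSL and $L$-Lipschitz mapping
$F:\R^d\to\CC(\R^d)$ with $\dist(0,F(0))=1$ such that the output $z$ for the
data $x_0=\bar y=0$ satisfies
\begin{equation}\label{claim}
\dist(0,F(z))\ge(1-\theta)\rho_*^n
\quad\text{and}\quad
\dist(z,S_F(0))\ge\frac{1-\theta}{2|l|}\,\rho_*^n
\end{equation}
with probability at least $1-\theta$. The dimension $d$ and the diameters of the
images of $F$ are bounded by a fixed polynomial in $n$, $k$, $K$, $1/\theta$ and
$\rho_*^{-n}$.
\end{theorem}

The construction depends on numbers $\kappa>1$ and $\eta\in(0,\frac13)$ and on
an integer $N\ge2$. In the end, $\kappa$ will be slightly smaller than $K$. The
quantities
\[\rho:=\frac{\kappa^2-1}{\kappa^2+1},\qquad
\sigma:=\frac{2\kappa}{\kappa^2+1},\qquad \gamma:=1+\rho\]
satisfy
\begin{equation}\label{identities}
\rho^2+\sigma^2=1,\qquad \sigma=\kappa(1-\rho),\qquad
1\le\gamma=\kappa\sigma\le\min\{2,\kappa\}.
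\end{equation}

The idea is as follows. Take orthonormal vectors $e_j$, let $u_0=e_0$ and
$u_j=\rho u_{j-1}+\sigma e_j$, and consider the moving polyhedron
\begin{equation}\label{model}
x\mapsto\{v:\ \langle v,u_j\rangle\ge\rho^j-\kappa\langle x,e_j\rangle
\text{ for all }j\}.
\end{equation}
Its defect is at least $\rho^n$ as long as $x\perp e_n$. Its facets move with
speed $\kappa$, and because consecutive normals enclose an angle of about
$2/\kappa$, it turns out to be $(-1)$-ROSL.

Two obstacles remain. First, a single image of \eqref{model} reveals all the
$e_j$. This is prevented by a sign constraint, which makes the undiscovered
inequalities redundant. Second, the images are unbounded, and truncating them
creates additional solutions far from the origin. Therefore $N$ copies of the
chain are used, and reaching the truncation in one copy switches on the next.

For the precise definition, set
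\[\tau:=\frac\eta N,\quad
\delta:=\frac{\tau\rho^N}{2\kappa},\quad
C:=\frac{7N}{\tau\rho^N},\quad
M:=\frac{2NC}{\sigma\eta},\quad
R:=2M+\frac C\tau.\]
Let $J:=\{0,\dots,N-1\}^2$ and $d:=N^2D$ with a positive integer $D$. Divide the
coordinates of $\R^d$ into groups of size $D$, one for each $\alpha=(m,j)\in J$.
A \emph{key} $a\in\{1,\dots,D\}^J$ marks one coordinate in every group. Let
$e_\alpha$ be the unit vector of the marked coordinate of group $\alpha$, write
$x_\alpha:=\langle x,e_\alpha\rangle$, and define the nonnegative unit vectors
\[u_{m,0}:=e_{m,0},\qquad u_{m,j}:=\rho u_{m,j-1}+\sigma e_{m,j}\quad(j\ge1).\]
The switches and the cutoff are the $\tau$-Lipschitz functions
\begin{align*}
&\beta_0(x):=1,\qquad
\beta_m(x):=\max_{0\le j<N}\phi(x_{m-1,j})\quad(m\ge1),\\
&c(x):=\big(C-\tau(|x|-2M)_+\big)_+,
\end{align*}
where $\phi(s):=\min\{1,-1+\tau(s-1)_+\}$. Note that $\phi(s)=-1$ for $s\le1$
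and $\phi(s)=1$ for $s\ge3/\tau$, while $c(x)=C$ for $|x|\le2M$ and $c(x)=0$ for
$|x|\ge R$. Now let
\begin{align}
A_{m,j}(x)&:=\rho^j(\beta_m(x)-j\tau)+\gamma\langle x,u_{m,j}\rangle
-\kappa x_{m,j},\nonumber\\
b_{m,j}(x)&:=\min\{A_{m,j}(x),\,\rho^jc(x)\},\nonumber\\
G(x)&:=\{y\in\R^d:\ y\ge0,\ |y|\le M,\
\langle y,u_\alpha\rangle\ge b_\alpha(x)\text{ for all }\alpha\in J\},\nonumber\\
F(x)&:=G(x)-\gamma x.\label{instance}
\end{align}
The point $y^\circ:=C\sum_m e_{m,0}$ satisfies $|y^\circ|<M$ and
$\langle y^\circ,u_{m,j}\rangle=\rho^jC$. Hence $y^\circ\in G(x)$ for all $x$,
and $F$ maps $\R^d$ into $\CC(\R^d)$.

The first lemma is the algebraic reason for the ROSL and the Lipschitz property.

\begin{lemma}\label{algebra}
Let $\lambda_\alpha\ge0$ for $\alpha\in J$, and set
$q:=\sum_\alpha\lambda_\alpha u_\alpha$. Let $p\in\R^d$ satisfy $p\ge q$ on the
support of $q$. Then
$w:=\gamma(p-q)+\kappa\sum_\alpha\lambda_\alpha e_\alpha$ satisfies
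\[|w|\le\kappa|p|\qquad\text{and}\qquad\langle w,p\rangle\ge|p|^2.\]
\end{lemma}

\begin{proof}
Set $\xi:=p-q$ and $\lambda:=\sum_\alpha\lambda_\alpha e_\alpha$. Then
$0\le\sigma\lambda\le q$, and $\xi\ge0$ on the support of $q$. Moreover,
$|\lambda|\le|q|$, because the $u_\alpha$ are unit vectors with nonnegative
inner products. Since $w=\kappa(\sigma\xi+\lambda)$,
\[\kappa^{-2}|w|^2=\sigma^2|\xi|^2+2\langle\xi,\sigma\lambda\rangle+|\lambda|^2
\le|\xi|^2+2\langle\xi,q\rangle+|q|^2=|p|^2.\]

In an unmarked coordinate, $w-p$ equals $\rho p$, so that its contribution to
$\langle w-p,p\rangle$ is nonnegative. It remains to treat the marked
coordinates with a fixed first index $m$, which is dropped from the notation.
With $q_N:=0$, we have
\[q_0=\lambda_0+\frac\rho\sigma q_1,\qquad
q_j=\sigma\lambda_j+\rho q_{j+1}\quad(1\le j<N).\]
For $j\ge1$, let $\Delta_j:=q_j-q_{j+1}$. Then
$\sigma\lambda_j=(1-\rho)q_j+\rho\Delta_j$, and \eqref{identities} gives
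$w_j-p_j=\rho\xi_j+\frac{\rho}{1-\rho}\Delta_j$. Therefore,
\begin{align*}
\frac{1-\rho}{\rho}(w_j-p_j)p_j
&=\big((1-\rho)\xi_j+\Delta_j\big)(q_j+\xi_j)\\
&=\tfrac12(q_j^2-q_{j+1}^2)+\sigma\lambda_j\xi_j
+(1-\rho)(\xi_j^2+\xi_j\Delta_j)+\tfrac12\Delta_j^2\\
&\ge\tfrac12(q_j^2-q_{j+1}^2),
\end{align*}
because $\lambda_j\xi_j\ge0$ and $\xi_j^2+\xi_j\Delta_j\ge-\frac14\Delta_j^2$.
Summation yields
\[\sum_{j=1}^{N-1}(w_j-p_j)p_j\ge\frac{\rho}{2(1-\rho)}\,q_1^2
=\frac{\rho(\kappa^2+1)}4\,q_1^2.\]
For $j=0$, the inequalities $\lambda_0p_0\ge0$ and $\kappa\ge\gamma$ imply
\[(w_0-p_0)p_0\ge\gamma(p_0-q_0+\lambda_0)p_0-p_0^2
=\rho(p_0^2-\kappa q_1p_0)\ge-\frac{\rho\kappa^2}4\,q_1^2.\]
The sum of the last two lower bounds is nonnegative.
\end{proof}

\begin{lemma}\label{constants}
The mapping \eqref{instance} is Lipschitz with constant $\kappa(1+5\eta)$ and
ROSL with constant $-(1-8\kappa\eta)$.
\end{lemma}

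\begin{proof}
Fix $x,h\in\R^d$ and a unit vector $p$, and let $y$ minimize
$\langle\cdot,p\rangle$ over $G(x)$. The multiplier rule (see Appendix) applies
thanks to the point $y^\circ$. It yields $\lambda_\alpha\ge0$, $\nu\ge0$ and a
vector $\zeta\ge0$ with
\begin{equation}\label{kkt}
p+\nu y=\sum_\alpha\lambda_\alpha u_\alpha+\zeta
\end{equation}
and
\[\lambda_\alpha(\langle y,u_\alpha\rangle-b_\alpha(x))=0,\qquad
\nu(|y|-M)=0,\qquad\langle\zeta,y\rangle=0.\]
For every $y'\in G(x+h)$, we have $\langle\zeta,y'-y\rangle\ge0$ and
$\nu\langle y,y'-y\rangle\le0$. Multiplying \eqref{kkt} by $y'-y$ therefore
shows that the lower support function $g$ of $F$ satisfies
\begin{equation}\label{duality}
g(x+h,p)-g(x,p)\ge-\gamma\langle p,h\rangle
+\sum_\alpha\lambda_\alpha\big(b_\alpha(x+h)-b_\alpha(x)\big).
\end{equation}

\emph{Step 1: The ball constraint has little effect.}
Let $I$ be the support of $\sum_\alpha\lambda_\alpha u_\alpha$, and split
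$y=y^I+y^O$ into its parts on and off $I$. Every coordinate in $I$ is the marked
coordinate of a group $(m,i)$ with $\lambda_{m,j}>0$ for some $j\ge i$. As
$y\ge0$,
\[\sigma\rho^{j-i}y_{m,i}\le\langle y,u_{m,j}\rangle=b_{m,j}(x)\le\rho^jC.\]
Thus $y_{m,i}\le C/\sigma$ and $|y^I|\le NC/\sigma=\eta M/2$. Multiplying
\eqref{kkt} by $y^O$ gives $\nu|y^O|^2=-\langle p,y^O\rangle\le|y^O|$. If
$\nu>0$, then $|y|=M$ and $|y^O|\ge M/2$. Hence $\nu\le2/M$ in any case, and
$\tilde p:=p+\nu y^I$ satisfies
\begin{equation}\label{ptilde}
|\tilde p-p|\le\eta,\qquad
\tilde p\ge\sum_\alpha\lambda_\alpha u_\alpha\ \text{ on }I.
\end{equation}
In particular,
\begin{equation}\label{mass}
\sum_\alpha\lambda_\alpha\le N\Big(\sum_\alpha\lambda_\alpha^2\Big)^{1/2}
\le N\Big|\sum_\alpha\lambda_\alpha u_\alpha\Big|\le N|\tilde p|\le2N.
\end{equation}

\emph{Step 2: Reduction to Lemma \ref{algebra}.}
The increment of a minimum of two functions is at least the smaller of their
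increments. Since $\beta_m$ and $c$ are $\tau$-Lipschitz,
\[b_\alpha(x+h)-b_\alpha(x)\ge
\min\{\langle\gamma u_\alpha-\kappa e_\alpha,h\rangle,0\}-\tau|h|.\]
Let $\lambda'_\alpha:=\lambda_\alpha$ if
$\langle\gamma u_\alpha-\kappa e_\alpha,h\rangle<0$ and $\lambda'_\alpha:=0$
otherwise, and set
\[w:=\gamma\Big(\tilde p-\sum_\alpha\lambda'_\alpha u_\alpha\Big)
+\kappa\sum_\alpha\lambda'_\alpha e_\alpha.\]
From \eqref{duality}, \eqref{ptilde}, \eqref{mass} and $\gamma\le2$, we obtain
\begin{equation}\label{increment}
g(x+h,p)-g(x,p)\ge-\langle w,h\rangle-4\eta|h|.
\end{equation}
By \eqref{ptilde}, Lemma \ref{algebra} applies to $\lambda'$ and $\tilde p$.
It gives $|w|\le\kappa(1+\eta)$ and
\[\langle w,p\rangle\ge|\tilde p|^2-\eta|w|\ge1-2\eta-2\kappa\eta.\]
The right-hand side of \eqref{increment} is thus at least
$-\kappa(1+5\eta)|h|$. As $x$ and $h$ are arbitrary, this proves \eqref{g:lip}.
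For $h=-sp$ with $s\ge0$, it is at least $(1-8\kappa\eta)s$, which proves
\eqref{g:rosl}.
\end{proof}

The next lemma limits what an evaluation can reveal. For $0\le t<N$, let
\begin{align*}
J_t&:=\{(m,j)\in J:\ m<t,\ j<t\},\\
X_t&:=\{x\in\R^d:\ |x|\ge R,\text{ or }|x_\alpha|\le\delta
\text{ for all }\alpha\in J\setminus J_t\},
\end{align*}
and put $J_N:=J$. Define $F_t$ like $F$, except that only the constraints with
$\alpha\in J_{t+1}$ are imposed (besides $y\ge0$ and $|y|\le M$), and the maxima
in the switches are taken over $j\le t$. Then $F_t$ depends only on the
restriction of the key to $J_{t+1}$.

\begin{lemma}\label{hidden}
If $x\in X_t$, then $F(x)=F_t(x)$.
\end{lemma}

\begin{proof}
If $|x|\ge R$, then $c(x)=0$. For both mappings, all constraints indexed by
$\alpha$ then follow from $y\ge0$.

Now let $|x_\alpha|\le\delta$ for all $\alpha\notin J_t$. For these indices,
$\phi(x_\alpha)=-1$ is the minimum of $\phi$, so that restricting the maxima does
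not change the switches. If $(m,j)\notin J_t$ and $j<N-1$, then also
$(m,j+1)\notin J_t$, and
\begin{align*}
A_{m,j+1}(x)-\rho A_{m,j}(x)
&=-\rho^{j+1}\tau-\kappa\rho^2x_{m,j+1}+\kappa\rho x_{m,j}\\
&\le-\rho^N\tau+2\kappa\delta=0.
\end{align*}
Hence $b_{m,j+1}(x)\le\rho b_{m,j}(x)$. On the other hand,
$\langle y,u_{m,j+1}\rangle\ge\rho\langle y,u_{m,j}\rangle$ for $y\ge0$.
Thus constraint $(m,j)$ implies constraint $(m,j+1)$.

For $m\le t$, it follows that constraint $(m,t)$ implies all constraints $(m,j)$
with $j>t$. For $m>t$, we have $\beta_m(x)=-1$ and
$b_{m,0}(x)\le-1+\kappa\delta\le0$. So constraint $(m,0)$ follows from $y\ge0$,
and it implies all other constraints with first index $m$.
\end{proof}

Since $0\in X_0$, the lemma shows that
$F(0)=\{y\ge0:\ |y|\le M,\ y_{0,0}\ge1\}$, and hence $\dist(0,F(0))=1$.

\begin{lemma}\label{defect}
Let $n<N$ and $\rho^{N-n}\le\eta$. Then every $z\in X_n$ satisfies
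\[\dist(0,F(z))\ge(1-2\eta)\rho^n\quad\text{and}\quad
\dist(z,S_F(0))\ge\tfrac12(1-3\eta)\rho^n.\]
\end{lemma}

\begin{proof}
Consider any $x\in\R^d$ and $v\in F(x)$ with $|v|\le1$. Then
$y:=v+\gamma x\in G(x)$, so that $|x|\le M+1\le2M$ and $c(x)=C$. We claim that
one of the following statements holds.
\begin{itemize}
\item[a)] For some $m$ and all $j$, we have
$\langle v,u_{m,j}\rangle\ge(1-\eta)\rho^j-\kappa x_{m,j}$.
\item[b)] For some $j$, we have $x_{N-1,j}\ge3/\tau$.
\end{itemize}
Let $m$ be the largest index with $\beta_m(x)=1$, which exists because
$\beta_0=1$. If $b_{m,j}(x)=A_{m,j}(x)$ for all $j$, then a) follows from
$y\in G(x)$ and $j\tau\le\eta$. Otherwise, $b_{m,j}(x)=\rho^jC$ for some $j$, and
\[\gamma\langle x,u_{m,j}\rangle\ge\rho^NC-1\ge6N/\tau.\]
As $\gamma\le2$ and $u_{m,j}$ has at most $N$ nonzero entries, all in $(0,1]$,
there is an $i$ with $x_{m,i}\ge3/\tau$. If $m<N-1$, this gives
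$\beta_{m+1}(x)=1$, contrary to the choice of $m$. Hence b) holds.

For the first estimate, we may assume that $v:=\Proj(0,F(z))$ has norm at most
one. Then $|z|\le2M<R$, so that $|z_\alpha|\le\delta$ for all
$\alpha\notin J_n$. This excludes b) for $x=z$, and a) with $j=n$ yields
\[|v|\ge(1-\eta)\rho^n-\kappa\delta\ge(1-2\eta)\rho^n,\]
because $\kappa\delta\le\eta\rho^N$.

For the second estimate, apply the claim to $x\in S_F(0)$ and $v=0$. If
$|z|\ge R$, then $|x-z|\ge R-2M\ge1$. Otherwise, $|z_\alpha|\le\delta$ for all
$\alpha\notin J_n$. In case b), this implies $|x-z|\ge3/\tau-\delta\ge1$. In case
a), it implies $\kappa(x_{m,j}-z_{m,j})\ge(1-2\eta)\rho^j$ for $n\le j<N$, so that
\[|x-z|\ge\frac{1-2\eta}{\kappa\sigma}\,\rho^n\sqrt{1-\rho^{2(N-n)}}
\ge\tfrac12(1-3\eta)\rho^n.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: Choice of the parameters.} Set
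\[\eta:=\frac{\theta\rho_*}{24nK^2},\qquad\kappa:=K(1-13K\eta).\]
The function $s\mapsto(s^2-1)/(s^2+1)$ vanishes at $s=1$ and is $1$-Lipschitz on
$[1,\infty)$. Hence $K-\kappa<\rho_*\le K-1$, so that $\kappa>1$, and
$\rho\ge\rho_*(1-\frac{13\theta}{24n})$. Since
$3\eta+8\kappa\eta\le\frac{11}{24}\theta$, Bernoulli's inequality gives
\begin{equation}\label{loss}
(1-3\eta)(1-8\kappa\eta)\rho^n\ge(1-\theta)\rho_*^n.
\end{equation}
The choice of $\kappa$ also ensures that
\begin{equation}\label{ratio}
\kappa(1+5\eta)\le K(1-8K\eta)\le K(1-8\kappa\eta).
\end{equation}
Let $N>n$ be minimal with $\rho^{N-n}\le\eta$, and let
\[D:=\Big\lceil\frac{(nk+1)R^2}{\theta\delta^2}\Big\rceil.\]
We have $N\le n+1+K^2\ln(1/\eta)$, $\rho^{-N}\le\rho^{-2n}/\eta$,
$\rho^{-n}\le3\rho_*^{-n}$ and $1/\sigma\le K$. Therefore $d=N^2D$ and the
bound $2M$ for the diameters are polynomially bounded as asserted.

\emph{Step 2: A random key stays hidden.} Consider a method that is applied to
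the mapping \eqref{instance}. Fix its seed, and draw the key uniformly at random.
Number the rounds $t=0,\dots,n-1$, and consider the fictitious run in which round
$t$ is answered with $F_t$ instead of $F$. (If the method is undefined for such
answers, extend it arbitrarily.) Let $Z_t$ be the set of points named in round
$t$ of this run, and let $Z_n$ consist of its output.

By induction, $Z_t$ depends only on the restriction of the key to $J_t$.
Conditional on this restriction, the marked coordinate of each group
$\alpha\notin J_t$ is uniformly distributed within its group. A point with
$|x|<R$ has at most $R^2/\delta^2$ coordinates of modulus greater than $\delta$.
Hence each point of $Z_t$ lies outside $X_t$ with conditional probability at most
$R^2/(\delta^2D)$. There are at most $nk+1$ points in total, so that
\[Z_t\subset X_t\quad\text{for }t=0,\dots,n\]
with probability at least $1-\theta$. In this event, Lemma \ref{hidden} shows,
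round by round, that the fictitious run is the actual run. The actual output
then belongs to $X_n$.

This holds for every seed. Averaging over the seed shows that for one of the
finitely many keys, the output lies in $X_n$ with probability at least
$1-\theta$. It then satisfies the estimates of Lemma \ref{defect}.

\emph{Step 3: Rescaling.} Let $s:=|l|/(1-8\kappa\eta)$ and $\hat F(x):=F(sx)$.
By Lemma \ref{constants} and \eqref{ratio}, the mapping $\hat F$ is $l$-ROSL and
$L$-Lipschitz for every key, and $\dist(0,\hat F(0))=1$. A method for $\hat F$
becomes a method for $F$ when all its points are multiplied by $s$. This
preserves defects and multiplies distances to the solution set by $s$. Step 2
and \eqref{loss} now yield \eqref{claim} for $\hat F$.
\end{proof}

\begin{remark}
The lower bound extends to two other settings.
\begin{itemize}
\item[a)] Derivatives do not help. Replace $R$ and $\delta$ by $2R$ and
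$\delta/2$ in the definition of $D$ and in the counting argument. Then all points
of $Z_t$ are interior points of $X_t$ with probability at least $1-\theta$, and
$F=F_t$ near them. Theorem \ref{lower} therefore remains true if an evaluation at
$x$ returns the germ of $F$ at $x$. This includes Newton-type methods based on
graphical derivatives or coderivatives.
\item[b)] The estimates \eqref{claim} hold in every infinite-dimensional real
Hilbert space. Write the space as $\R^d\oplus H'$ and use the mappings
$(x,x')\mapsto F(x)\times\{lx'\}$, which have the same constants and disclose the
same information.
\end{itemize}
\end{remark}

\section{A nearly optimal solver for ROSL algebraic inclusions}

In this section, $F:\R^d\to\CC(\R^d)$ is any $l$-ROSL and $L$-Lipschitz mapping
with $0<-l<L$. The following iteration and its rate are due to Zarantonello
\cite{Zarantonello} for single-valued $F$, and to Beyn and Rieger
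\cite[Proposition 10]{BR} for multivalued $F$ with $K\le\sqrt2$. Their
restriction comes from comparing the new iterate with a nearby solution. It
disappears when a separate comparison point is chosen for each direction $p$.

\begin{proposition}\label{upper}
Let $x_0,\bar y\in\R^d$ and $\omega:=\sqrt{1-l^2/L^2}$. The iterates
\begin{equation}\label{iteration}
x_{n+1}:=x_n+\frac{l}{L^2}\big(\bar y-\Proj(\bar y,F(x_n))\big)
\end{equation}
tend to some $\bar x\in S_F(\bar y)$, and for all $n\ge0$,
\begin{align}
\dist(\bar y,F(x_n))&\le\omega^n\dist(\bar y,F(x_0)),\label{upper:defect}\\
|x_n-\bar x|&\le\frac{1+\omega}{|l|}\,\omega^n\dist(\bar y,F(x_0)).
\label{upper:distance}
\end{align}
\end{proposition}

\begin{proof}
Subtracting $\bar y$ from $F$, we may assume that $\bar y=0$. Let
$v:=\Proj(0,F(x_n))$ and $r:=|v|$, so that $x_{n+1}=x_n+|l|L^{-2}v$. If $r=0$, the
sequence is stationary from then on. Otherwise, let $p$ be a unit vector and
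$s:=|l|L^{-2}r/\omega$. By \eqref{g:lip} and \eqref{g:rosl},
\begin{align*}
g(x_{n+1},p)&\le g(x_n+sp,p)+L|x_{n+1}-x_n-sp|\\
&\le\langle v,p\rangle-\frac{r}{K^2\omega}+\frac1K\Big|v-\frac r\omega p\Big|.
\end{align*}
Young's inequality bounds the last term by
\[\frac{r}{2K^2\omega}+\frac{\omega}{2r}\Big|v-\frac r\omega p\Big|^2
=\frac{r}{2K^2\omega}+\frac{\omega r}2-\langle v,p\rangle+\frac r{2\omega}.\]
The terms containing $p$ cancel, and
\[g(x_{n+1},p)\le\frac{\omega r}2+\frac{r}{2\omega}\Big(1-\frac1{K^2}\Big)
=\omega r.\]
If $v':=\Proj(0,F(x_{n+1}))$ is nonzero, then $g(x_{n+1},v'/|v'|)=|v'|$. Hence
$|v'|\le\omega r$, and \eqref{upper:defect} follows.

Consequently, $|x_{n+1}-x_n|\le|l|L^{-2}\omega^n\dist(0,F(x_0))$. The iterates
thus have a limit $\bar x$, which is a solution because the defect is continuous.
Summing the geometric series and using
$|l|L^{-2}/(1-\omega)=(1+\omega)/|l|$ gives \eqref{upper:distance}.
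\end{proof}

\begin{remark}
The proof uses no compactness. It applies verbatim to mappings with nonempty
closed, bounded and convex images in a real Hilbert space. In that setting, it
provides a convergent solver without the assumptions of compact upper
hemicontinuity and $K<2$ made in \cite[Proposition 16]{RW}.
\end{remark}

No other constant step size has a better worst-case rate than the one in
\eqref{iteration}.

\begin{example}
Let $F(x)=lx+\sqrt{L^2-l^2}\,x^\perp$ be the planar field from
\cite[Example 7]{BR}, where $x^\perp$ is $x$ rotated by a right angle. The step
$x\mapsto x+tF(x)$ multiplies the defect $|F(x)|$ by $\sqrt{1+2lt+L^2t^2}$. The
minimum of this factor is $\omega$, and it is attained at $t=-l/L^2$.
\end{example}

That example is linear, and more elaborate methods solve it at once. It is
Theorem \ref{lower} which shows that they gain at most a constant factor on the
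whole class.

\begin{corollary}\label{count}
The enclosure \eqref{enclosure} holds, and $\omega^{4n}\le E_n(l,L)\le\omega^n$.
For $\epsilon\in(0,1)$, the least $n\ge1$ with $E_n(l,L)\le\epsilon$ satisfies
\[\frac{K^2-1}{2}\,\ln\frac1\epsilon\ \le\ n\ \le\
\Big\lceil2K^2\ln\frac1\epsilon\Big\rceil.\]
\end{corollary}

\begin{proof}
Theorem \ref{lower} gives $E_n(l,L)\ge(1-\theta)^2\rho_*^n$ for every
$\theta\in(0,1)$. The iterate $x_n$ costs $n$ evaluations, so that
$E_n(l,L)\le\omega^n$ by Proposition \ref{upper}. The remaining statements follow
from
\[\omega^4=(1-K^{-2})^2\le\frac{1-K^{-2}}{1+K^{-2}}=\rho_*,\qquad
\ln\frac1{\rho_*}\le\frac2{K^2-1},\qquad
\ln\frac1\omega\ge\frac1{2K^2}.\qedhere\]
\end{proof}

The last result concerns one implicit Euler step of size $h>0$ from $x_0$ for a
dissipative differential inclusion $\dot x\in\Gamma(x)$, that is, the problem
\begin{equation}\label{step}
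0\in x_0+h\Gamma(x)-x.
\end{equation}

\begin{corollary}\label{euler}
Let $h\Lambda>2$ and $\epsilon\in(0,1)$. Let $n\ge1$ be the least number of
evaluations of $\Gamma$ with which some method reduces the expected defect of
\eqref{step} to at most $\epsilon$ times its value at $x_0$, for all $d$ and all
$0$-ROSL and $\Lambda$-Lipschitz mappings $\Gamma:\R^d\to\CC(\R^d)$. Then
\[\frac{h\Lambda(h\Lambda-2)}2\,\ln\frac1\epsilon\ \le\ n\ \le\
\Big\lceil2(h\Lambda+1)^2\ln\frac1\epsilon\Big\rceil.\]
\end{corollary}

\begin{proof}
The right-hand side of \eqref{step} is $(-1)$-ROSL and $(h\Lambda+1)$-Lipschitz.
Conversely, every $(-1)$-ROSL and $(h\Lambda-1)$-Lipschitz mapping $F$ is such a
right-hand side, because $\Gamma(x):=(F(x)+x-x_0)/h$ is $0$-ROSL and
$\Lambda$-Lipschitz. Apply Corollary \ref{count} with $K=h\Lambda\pm1$.
\end{proof}

\begin{remark}
Two questions are not settled here. One is the exact rate between the two sides
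of \eqref{enclosure}. The other is the cost in a fixed dimension. The dimension
in Theorem \ref{lower} grows polynomially with the condition number and the
reciprocal of the accuracy, so that faster methods may exist when $d$ is small.
\end{remark}

\section*{Appendix}

The multiplier rule used in Lemma \ref{constants} is the following special case
of the Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{Rockafellar}. In that
lemma, the sign constraints are counted among the affine ones, and their
multipliers form the vector $\zeta$.

\begin{proposition}
Let $p,f_1,\dots,f_r\in\R^d$, $b_1,\dots,b_r\in\R$ and $M>0$. Suppose that
\[Y:=\{y\in\R^d:\ |y|\le M,\ \langle y,f_i\rangle\ge b_i\text{ for }i=1,\dots,r\}\]
contains a point of norm less than $M$, and let $y$ minimize
$\langle\cdot,p\rangle$ over $Y$. Then there are
$\nu,\lambda_1,\dots,\lambda_r\ge0$ such that $p+\nu y=\sum_i\lambda_if_i$,
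$\nu(|y|-M)=0$, and $\lambda_i(\langle y,f_i\rangle-b_i)=0$ for all $i$.
\end{proposition}

\end{document}
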